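# A Note on Testing the Global Maxima of a Convex Function on the Skeletons of a Convex Set

Claude

*Autonomous unpublished manuscript*

Hiriart-Urruty and Ledyaev characterized the global maxima of a convex function $f$ over a convex set $C$ by a first order condition at all the points of $C$ lying at one level. We study how far this test can be restricted to faces of low dimension. For a non-minimizing vertex of a polytope, faces of dimension $m+2$ suffice, where $m$ bounds the dimension of the subdifferentials at that level; $m+1$ is not enough. For other sets we examine the exceptional levels: those, strictly between the infimum of $f$ on the extreme points and its supremum, at which the test on extreme points and edges is passed. For compact $C\subset\mathbb R^n$, $n\ge2$, a compact set of reals can consist of such levels if and only if it is null and the square roots of its gaps are summable. The sharp bound on their Hausdorff dimension is thus $1/2$, with no smoothness assumption. If $C$ is norm-compact in a Hilbert space and $f$ has a Lipschitz gradient, they form a null set, whose dimension may be $1$. If $C$ is only weakly compact, they may fill the whole interval.

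## 1. Restricting the level-set test to the faces of a polytope

Throughout, $X$ is a real Hilbert space with norm $|\cdot|$, the set $C\subset X$ is nonempty, closed, bounded and convex, and $f$ is convex and continuous on an open convex set containing $C$. We call $x\in C$ *stationary* if
$$\partial f(x)\subset N(C,x),$$
where $N(C,x)$ is the normal cone. Every maximum of $f$ on $C$ is stationary.

Strekalovski ([10], [11]) obtained a global optimality test by imposing this inclusion on an entire level surface of $f$; see also [4]. Hiriart-Urruty and Ledyaev [7, Theorem 1.1] discarded the infeasible part of that surface. They proved that, when $\inf_C f<f(\bar x)$, a point $\bar x\in C$ is a global maximum exactly when all the points of $C$ at level $f(\bar x)$ are stationary. Their proof contains the following observation:
$$\text{if } p,q\in C \text{ and } f(p)<\alpha<f(q), \text{ then } [p,q] \text{ contains a nonstationary point at level } \alpha. \tag{1}$$
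Indeed, a subgradient $s$ at the level point $x\in[p,q]$ satisfies $\langle s,p-x\rangle<0$, hence $\langle s,q-x\rangle>0$.

How much more of the level surface can be discarded? A convex function attains its maximum over a compact convex set at an extreme point, so it is natural to keep only small faces. Let $\operatorname{skel}_kC$ be the union of the faces of $C$ of dimension at most $k$. Equivalently, it consists of the points of $C$ which are not centers of $(k+1)$-dimensional balls contained in $C$. For $k\ge1$, consider the test
$$\text{every } x\in\operatorname{skel}_kC \text{ with } f(x)=\alpha \text{ is stationary.} \tag{$T_k$}$$
It is passed whenever $\alpha\ge\sup_Cf$. Its *exceptional levels* are the elements of
$$E_k:=\Big\{\alpha:\ \inf_{\operatorname{ext}C}f<\alpha<\sup_Cf \ \text{ and } (T_k) \text{ holds at } \alpha\Big\}.$$
Thus $E_1\supset E_2\supset\cdots$. At a level $\alpha>\inf_{\operatorname{ext}C}f$ outside $E_k$, the test is passed if and only if $f\le\alpha$ on $C$.

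We know of no earlier study of these tests. This section treats polytopes, Section 2 treats compact convex subsets of $\mathbb R^n$, and Section 3 treats infinite dimensions.

**Theorem 1.1.** *Let $m\ge0$ be an integer.*

*(i) Let $C\subset\mathbb R^n$ be a polytope and $\bar x$ a vertex with $\inf_Cf<\alpha:=f(\bar x)$. Assume that $\dim\partial f(x)\le m$ for all $x\in\operatorname{skel}_1C$ at level $\alpha$. Then $\bar x$ is a global maximum if and only if $(T_{m+2})$ holds at $\alpha$.*

*(ii) For every $n\ge m+2$, there are an $n$-dimensional polytope $C$, a convex $f$ and a vertex $\bar x$ satisfying these assumptions, with $f(\bar x)\in E_{m+1}$.*

**Proof.** [Faces of dimension $m+2$ suffice]. Necessity is clear. Assume $(T_{m+2})$ and $\max_Cf>\alpha$. Follow an edge path from $\bar x$ to a maximizing vertex. Some edge $F_1=[p,q]$ on it has $f(p)\le\alpha<f(q)$. This edge contains a point $x$ at level $\alpha$, and $x$ is stationary.

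For a face $F\ni x$, let $D(F)$ be the set of those $s\in\partial f(x)$ which are constant on $F$. Since $\partial f(x)\subset N(C,x)$,
$$D(F)=\{s\in\partial f(x):\langle s,c-x\rangle=0\}\quad\text{for any } c\in\operatorname{ri}F.$$
Suppose that a $j$-dimensional face $F_j\supset F_1$ has been chosen and that $s\in D(F_j)$. As $\inf_Cf<\alpha$, the subgradient $s$ is not constant on $C$. The $(j+1)$-dimensional faces containing $F_j$ together span the affine hull of $C$, so $s$ is nonconstant on one of them, say $F_{j+1}$. Then $D(F_{j+1})$ lies in the intersection of $D(F_j)$ with a hyperplane missing $s$. It is therefore empty or of smaller dimension than $D(F_j)$.

Since $\dim D(F_1)\le m$, we reach $D(F_j)=\emptyset$ for some $j\le m+2$. For $c\in\operatorname{ri}F_j$ we then have
$$f'(x;c-x)=\max_{s\in\partial f(x)}\langle s,c-x\rangle<0.$$
So $F_j$ contains a point below level $\alpha$, as well as $q$. By (1), $(T_{m+2})$ fails, a contradiction.

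[Faces of dimension $m+1$ do not suffice]. Put $d=m+2$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, and let
$$P=\operatorname{conv}\{0,e_1,\dots,e_d,\mathbf 1\},\qquad f_0(x)=\Big(1-\sum_i x_i\Big)_+^2-\min_i x_i .$$
The polytope $P$ is a bipyramid over $S=\operatorname{conv}\{e_1,\dots,e_d\}$. Its boundary $\operatorname{skel}_{m+1}P$ consists of the points $(1-t)z$ and $(1-t)z+t\mathbf 1$, where $t\in[0,1]$ and $z$ lies in the relative boundary of $S$. At these points $f_0$ equals $t^2$ and $-t$ respectively.

Hence the boundary points at level $0$ are the points $z$. At each of them,
$$\partial f_0(z)=\operatorname{conv}\{-e_i:z_i=0\}.$$
This set has dimension at most $m$, and it lies in $N(P,z)$ because $P\subset\mathbb R_+^d$. Finally $f_0(\mathbf 1)<f_0(e_1)=0<f_0(0)$, so we may take $\bar x=e_1$. For $n>d$, use $C=P\times[0,1]^{n-d}$ and $f(x,y)=f_0(x)$. ∎

For a differentiable objective, two-dimensional faces are therefore enough, however large $n$ is. Edges are not, even in the most familiar case.

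**Example 1.2.** Let $C=[0,1]^n$ and $f(x)=|x|^2$. Every vertex is stationary, and along an edge $f$ has the form $j+t^2$, with $j$ an integer and $t\in[0,1]$. Hence $E_1=\{1,\dots,n-1\}$.

## 2. Characterizing the exceptional levels over a compact convex set in $\mathbb R^n$

For a polytope, (1) shows that $E_1$ contains only values taken at vertices. To describe what happens in general, define for $S\subset\mathbb R$
$$V(S):=\sup\Big\{\sum_{i=1}^N\sqrt{\alpha_i-\alpha_{i-1}}:\ \alpha_0<\dots<\alpha_N \text{ in } S\Big\},\qquad V(\emptyset):=0.$$
An $\varepsilon$-separated subset of $S$ has at most $1+V(S)/\sqrt\varepsilon$ points. So $V(S)<\infty$ implies that $S$ has Hausdorff dimension at most $1/2$. For compact $K$, it follows from this and the subadditivity of the square root that $V(K)<\infty$ if and only if $K$ is null and $\sum_J\sqrt{|J|}<\infty$. Here $J$ runs over the *gaps* of $K$, the bounded components of its complement.

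**Theorem 2.1.** *(i) Let $C\subset\mathbb R^n$ be compact and convex, and let $\inf_{\operatorname{ext}C}f<a<b<\max_Cf$. There exist $u_0,u_1\in\mathbb R^n$ and $r>0$ such that, whenever $|\xi|\le r$,*
$$f\le a \text{ on } \operatorname{argmax}_C\langle u_0+\xi,\cdot\rangle,\qquad f\ge b \text{ on } \operatorname{argmax}_C\langle u_1+\xi,\cdot\rangle. \tag{2}$$
*For any such choice,*
$$V(E_1\cap[a,b])\le\sqrt{nLw/r}, \tag{3}$$
*where $L$ bounds the norms of the subgradients of $f$ on $C$, and $w=\max_{x,y\in C}\langle u_1-u_0,y-x\rangle$. In particular, $E_1$ has Hausdorff dimension at most $1/2$.*

*(ii) Conversely, let $n\ge2$ and let $K\subset\mathbb R$ be nonempty and compact, with $V(K)<\infty$. There is a convex function on $\mathbb R^n$, with Lipschitz gradient, whose exceptional levels over the unit ball are $E_1=\dots=E_{n-1}=K$.*

We make three comments before the proof.

- The dimension $1/2$ is attained, even when the whole boundary of $C$ is tested. Apply (ii) to the symmetric null Cantor set whose gaps of generation $j$ have length $4^{-j}j^{-4}$.

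- The factor $n$ in (3) has the right order. In Example 1.2, with $n$ divisible by $4$, take $a=n/4$, $b=3n/4$, $u_1=-u_0=\mathbf 1/\sqrt n$ and $r=1/2$. A perturbation of norm at most $r$ alters at most $n/4$ signs of $u_0$ or $u_1$, so (2) holds. With $L=w=2\sqrt n$, the two sides of (3) are $n/2$ and $\sqrt8\,n$.

- Gap sums describe the critical values of smooth functions (Bates and Norton [2]), and (ii) adapts the one-variable construction of that theory. The exponent $1/2$ also occurs for differences of convex functions of one variable (see [9]). It is therefore expected for $n=2$, where the skeleton is a convex curve. The point of (i) is that it persists for the one-skeleton in every dimension.

We need a form of the edge property of reverse convex programming, which goes back to Hillestad and Jacobsen [6]. Let $Z_\alpha$ denote the closure of $\{z\in\operatorname{skel}_1C:f(z)=\alpha\}$.

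**Lemma 2.2.** *Let $C$ be norm-compact and convex in $X$. Let $x$ belong to the closure of $\operatorname{skel}_1C$, let $y\in C$, and suppose that $f(x)<\alpha<f(y)$. Then $[x,y]$ meets $\overline{\operatorname{conv}}\,Z_\alpha$. In particular, $Z_\alpha\neq\emptyset$.*

**Proof.** By compactness we may assume that $x\in\operatorname{skel}_1C$. Put $A=C\cap\{f\ge\alpha\}$ and $\hat A=\overline{\operatorname{conv}}\,A$. Milman's converse to the Krein–Milman theorem gives $\operatorname{ext}\hat A\subset A$.

Suppose that $x\in\hat A$, and let $F\ni x$ be a face of $C$ of dimension at most one. Then $F\cap\hat A$ is a face of $\hat A$, so it is a segment with endpoints in $A$. Hence $x$ lies between two points of $F$ at level $\alpha$, and $x\in\operatorname{conv}Z_\alpha$.

Otherwise, let $p$ be the first point of $[x,y]$ in $\hat A$. Take $q\in[x,p)$ and let $q'$ be its projection onto $\hat A$. The face $G$ of $\hat A$ on which $\langle q-q',\cdot\rangle$ is maximal contains $q'$.

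Let $z\in\operatorname{ext}G\subset A$. The segment $(z,q]$ lies in $C\setminus\hat A$, so $f(z)=\alpha$. Moreover $z\in\operatorname{skel}_1C$. Indeed, if $z$ were the center of a disc in $C$, a diameter orthogonal to some $s\in\partial f(z)$ would lie in $A$, and $z$ would not be extreme in $\hat A$. By the Krein–Milman theorem, $q'\in\overline{\operatorname{conv}}\,Z_\alpha$. Since $q'\to p$ as $q\to p$, the lemma follows. ∎

**Proof of Theorem 2.1.** [The upper bound]. Exposed points are dense in $\operatorname{ext}C$ by Straszewicz's theorem. Let $u_0$ expose a point where $f<a$, and let $u_1$ expose a point where $f>b$. Compactness gives (2) for small $r$.

Now fix any $u_0,u_1,r$ satisfying (2), and put $v=u_1-u_0\ne0$. Take $\alpha_0<\dots<\alpha_N$ in $E_1\cap[a,b]$. The sets $Z_i:=Z_{\alpha_i}$ are nonempty, compact and disjoint. Passing to limits in $(T_1)$, we may choose for every $z\in\bigcup_iZ_i$
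$$s_z\in\partial f(z)\cap N(C,z),\qquad |s_z|\le L .$$
Let $\sigma_i$ be the support function of $Z_i$. Lemma 2.2 gives
$$\sigma_j\ge\min(\sigma_i,\sigma_k)\qquad\text{for } i<j<k. \tag{4}$$
Let $Q=\operatorname{conv}\bigcup_iZ_i$, whose support function is $\sigma=\max_i\sigma_i$. Write $Q_u=\partial\sigma(u)$ for the face of $Q$ on which $u$ is maximal, and put $I(u)=\{i:\sigma_i(u)=\sigma(u)\}$.

*Claim 1: if $\dim Q_u\le1$, then $I(u)$ consists of one index or of two consecutive indices.*

If not, (4) shows that $I(u)$ contains three indices $i<j<k$, so $Q_u$ is a nondegenerate segment. Suppose that a point $z$ of some $Z_l$ lies in its relative interior. Then $s_z$ is orthogonal to $Q_u$, so $z$ minimizes $f$ on $Q_u$. This is impossible for $l=j$ or $l=k$.

Consequently $Z_j\cap Q_u=\{z\}$ and $Z_k\cap Q_u=\{y\}$, where $z$ and $y$ are the endpoints, and some $x\in Z_i$ lies strictly between them. Put $e=y-z$. As $\varepsilon\downarrow0$,
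$$\sigma_j(u+\varepsilon e)=\sigma(u)+\varepsilon\langle e,z\rangle+o(\varepsilon),$$
whereas $\sigma_i(u+\varepsilon e)$ and $\sigma_k(u+\varepsilon e)$ are at least $\sigma(u)+\varepsilon\langle e,x\rangle$. Since $\langle e,x\rangle>\langle e,z\rangle$, this contradicts (4).

*Claim 2: for almost every $\xi$ with $|\xi|\le r$, we have $\dim Q_u\le1$ for all $u\in[u_0+\xi,u_1+\xi]$, and moreover $I(u_0+\xi)=\{0\}$ and $I(u_1+\xi)=\{N\}$.*

For a convex function on $\mathbb R^n$, the points where the subdifferential has dimension at least two are covered by countably many Lipschitz surfaces of dimension $n-2$ [12]. Their projection onto $v^\perp$ is therefore null in $v^\perp$. Applied to $\sigma$, this proves the first assertion.

For almost every $\xi$, the function $\sigma$ is differentiable at $u=u_0+\xi$, so that $I(u)$ is a singleton $\{i\}$. Let $x\in\operatorname{ext}C$ maximize $u$ over $C$. By (2), $f(x)\le\alpha_0$. If $i>0$, we obtain $\sigma_0(u)\ge\sigma_i(u)$, directly when $f(x)=\alpha_0$ and from Lemma 2.2 otherwise. This would put $0$ in $I(u)$, so $i=0$. The other endpoint is treated in the same way.

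Next let $P$ be a polytope with vertices in $\bigcup_iZ_i$. For almost every $\xi$, as $u$ moves from $u_0+\xi$ to $u_1+\xi$, the vertex of $P$ maximizing $u$ follows an edge path $x_0,\dots,x_J$, along which $\langle v,\cdot\rangle$ strictly increases. Put
$$R_P(\xi)=\sum_{j=1}^J\frac{\big(f(x_j)-f(x_{j-1})\big)_+}{\langle v,x_j-x_{j-1}\rangle}.$$
The use of a randomly translated segment in the normal fan comes from the analysis of the shadow simplex method by Dadush and Hähnle [3]. Balancing long steps against short ones, as we do below, is also familiar there; see [1].

*Claim 3: for every compactly supported $C^1$ probability density $\rho_0$, we have $\int R_P\,\rho_0\le L\int|\nabla\rho_0|$.*

Let $\rho(u)=\int_0^1\rho_0(u-u_0-tv)\,dt$, so that $\int|\nabla\rho|\le\int|\nabla\rho_0|$. For adjacent vertices $x\sim y$, let $N_{xy}$ be the common facet of $N(P,x)$ and $N(P,y)$, and let $a_{xy}$ be the surface integral of $\rho$ over it. The vector $\nu_{xy}=(y-x)/|y-x|$ is the inner unit normal to $N(P,y)$ along $N_{xy}$.

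If $\langle v,y-x\rangle>0$, the step from $x$ to $y$ occurs when the segment meets $N_{xy}$. The map $(u,t)\mapsto u-u_0-tv$ is injective on $N_{xy}\times[0,1]$, with Jacobian $\langle v,\nu_{xy}\rangle$. So this step has probability $a_{xy}\langle v,\nu_{xy}\rangle$ when $\xi$ has density $\rho_0$.

Because $s_y$ is both a subgradient and a normal vector,
$$(f(y)-f(x))_+\le\langle s_y,y-x\rangle$$
for all vertices $x,y$. The divergence theorem now yields
$$\int R_P\,\rho_0\le\sum_y\sum_{x\sim y}a_{xy}\langle s_y,\nu_{xy}\rangle=-\sum_y\int_{N(P,y)}\langle s_y,\nabla\rho\rangle\le L\int|\nabla\rho|,$$
which proves Claim 3.

To conclude, let $P_\ell$ be the convex hull of finite $1/\ell$-nets of $Z_0,\dots,Z_N$. Fix $\xi$ as in Claim 2 for which all the paths are defined. If $u^\ell\to u$ and a vertex belonging to $Z_i$ maximizes $u^\ell$ over $P_\ell$ for infinitely many $\ell$, then $i\in I(u)$. By Claims 1 and 2 and the compactness of the segment, for large $\ell$ the path starts in $Z_0$, ends in $Z_N$, and skips no index.

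The path therefore has a step from $Z_{i-1}$ to $Z_i$ for each $i$. The increments of $\langle v,\cdot\rangle$ add up to at most $w$, so the Cauchy–Schwarz inequality gives
$$\Big(\sum_i\sqrt{\alpha_i-\alpha_{i-1}}\Big)^2\le w\,\liminf_{\ell\to\infty}R_{P_\ell}(\xi).$$
Integrate against a density $\rho_0$ supported in the ball of radius $r$, and use Fatou's lemma and Claim 3. The left side is at most $wL\int|\nabla\rho_0|$. Smooth radial approximations of the uniform density make $\int|\nabla\rho_0|$ tend to $n/r$. This proves (3).

[The converse]. Since $K$ is null and the square roots of its gaps are summable,
$$\tau(\alpha)=\int_0^\alpha\operatorname{dist}(\beta,K)^{-1/2}\,d\beta$$
defines an increasing homeomorphism of $\mathbb R$. Its inverse $g$ is $C^1$, with $g'=\operatorname{dist}(g,K)^{1/2}$. Off $\tau(K)$, the function $g'$ is locally Lipschitz with $|g''|=1/2$ almost everywhere. As $g'$ is continuous and vanishes on $\tau(K)$, it is $\frac12$-Lipschitz on $\mathbb R$.

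Choose $\lambda>0$ with $K\subset(g(-\lambda),g(\lambda))$, and put
$$f(x)=g(\lambda x_1)+\lambda^2(|x|^2-1).$$
This function is convex and has a Lipschitz gradient. For $k\le n-1$, the $k$-skeleton of the unit ball is the sphere, on which
$$f(x)=g(\lambda x_1),\qquad \nabla f(x)=\lambda g'(\lambda x_1)e_1+2\lambda^2x .$$
A point $x\ne\pm e_1$ of the sphere is thus stationary exactly when $g'(\lambda x_1)=0$, that is, when $f(x)\in K$. Hence $E_k=K$. ∎

**Remark 2.3.** Given $\alpha\in K$, replace the last function by $\max\{f(x),\alpha-1-x_1\}$. The level $\alpha$ remains exceptional, and it now contains the strict local maximum $-e_1$. So the test on the whole boundary can accept a strict local maximum which is not global.

## 3. Extending the test to convex sets in a Hilbert space

The bound (3) deteriorates as $n$ grows. What remains in infinite dimensions depends on compactness. By a *gauge* we mean a continuous increasing function $h$ on $[0,\infty)$ with $h(0)=0$, and $\mathcal H^h$ denotes the corresponding Hausdorff measure.

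**Theorem 3.1.** *(i) If $C$ is norm-compact and the convex function $f$ has a Lipschitz gradient, then $E_1$ has Lebesgue measure zero.*

*(ii) Let $h$ be a gauge with $h(\delta)/\delta\to\infty$ as $\delta\downarrow0$. There are $C$ and $f$ as in (i), in a separable Hilbert space, with $\mathcal H^h(E_1)>0$. In particular, $E_1$ can have Hausdorff dimension $1$.*

**Proof.** [The set $E_1$ is null]. Passing to the closed span of $C$, we may assume that $X$ is separable. Let $\kappa>0$ be a Lipschitz constant of $\nabla f$. For $\alpha\in E_1$, every point of $Z_\alpha$ is stationary by continuity, and therefore
$$f(z)-f(x)\le\tfrac\kappa2|z-x|^2\qquad(x\in Z_\alpha,\ z\in C). \tag{5}$$

The centers of discs of a given radius in $C$ form a compact set, so $\operatorname{skel}_1C$ is Borel. Its nonstationary points form a Borel set, whose image under $f$ is analytic. Hence $E_1$ is measurable.

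Suppose that $E_1\cap(a,b)$ has positive measure, where $\inf_{\operatorname{ext}C}f<a<b<\max_Cf$. We shall construct a random walk through equally spaced exceptional levels, and show that (5) is incompatible with the central limit theorem.

Choose increasing finite-rank orthogonal projections $\Pi_j$ with $|z-\Pi_jz|\le2^{-j}$ on $C$, and put
$$\|z\|_*^2=|z|^2+\sum_{j\ge1}|z-\Pi_jz|^2\in[0,\infty].$$
This function is lower semicontinuous. Its sublevel sets are compact, since $j|z-\Pi_jz|^2\le\|z\|_*^2$. The series converges uniformly on $C-C$. Let $D$ be the diameter of $C$ for $\|\cdot\|_*$.

Fix a maximum $y$ of $f$ on $C$, and define the continuous function
$$\Psi(z)=\|z-y\|_*^2+\frac{2D^2+1}{f(y)-b}\,\langle\nabla f(y),z\rangle\qquad(z\in C).$$
Let $a\le\alpha<\beta\le b$ and $x\in Z_\alpha$. By Lemma 2.2, there are $\theta\in[0,1]$ and a probability measure $\mu$ on $Z_\beta$ with barycenter $x+\theta(y-x)$. Expanding the square and using $\langle\nabla f(y),y-x\rangle\ge f(y)-b$, we get
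$$\int\Psi\,d\mu-\Psi(x)\ \ge\ \int\|z-x\|_*^2\,d\mu(z)+\theta. \tag{6}$$
In particular, $M(\alpha):=\max_{Z_\alpha}\Psi$ is nondecreasing on $[a,b]$. Fix a density point $\alpha\in E_1\cap(a,b)$ of $E_1$ at which $M$ has a finite derivative, and put $\Lambda=M'(\alpha)+1$.

*Claim 1: there is a strictly stationary martingale difference sequence $(\eta_k)_{k\ge1}$ in $X$ such that*
$$\mathbb E\|\eta_1\|_*^2\le\Lambda,\qquad |\eta_1+\dots+\eta_k|^2\ge2k/\kappa\ \text{ almost surely, for all } k. \tag{7}$$

For each $N$, the density property provides arbitrarily small $\delta>0$ such that $\alpha+i\delta\in E_1\cap(a,b)$ for $0\le i\le N$. Choose one with
$$\delta\le1/N,\qquad M(\alpha+N\delta)-M(\alpha)\le\Lambda N\delta.$$
Start at a maximum $x_0$ of $\Psi$ on $Z_\alpha$. Given $x_{i-1}$, draw $x_i\in Z_{\alpha+i\delta}$ from a measure as in (6), with parameter $\theta_i$. The admissible triples $(x,\theta,\mu)$ form a compact metrizable set, so $(\theta,\mu)$ can be chosen as a Borel function of $x$. Summing (6) gives
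$$\sum_{i=1}^N\mathbb E\big(\|x_i-x_{i-1}\|_*^2+\theta_i\big)\le\Lambda N\delta .$$
Put $\zeta_i=(x_i-x_{i-1})/\sqrt\delta$ for $i\le N$, and $\zeta_i=0$ for $i>N$. Then
$$\frac1N\sum_{i=1}^N\mathbb E\|\zeta_i\|_*^2\le\Lambda,\qquad \frac1N\sum_{i=1}^N\mathbb E\,\big|\mathbb E(\zeta_i\mid x_0,\dots,x_{i-1})\big|\le\Lambda D\sqrt\delta . \tag{8}$$
Also, (5) gives
$$|\zeta_{i+1}+\dots+\zeta_{i+k}|^2\ge2k/\kappa\qquad\text{whenever } i+k\le N. \tag{9}$$

Let $U$ be uniform on $\{0,\dots,N-1\}$ and independent of the walk. By the first bound in (8), the laws of $(\zeta_{U+k})_{k\ge1}$ are tight in $X^{\mathbb N}$. Let $(\eta_k)$ be a limit in law along a subsequence, as $N\to\infty$.

A shift changes these laws by at most $1/N$ in total variation, so $(\eta_k)$ is stationary. The first part of (7) follows from lower semicontinuity. The second is a closed condition, which by (9) holds with probability at least $1-k/N$ before the limit.

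Finally, for $u\in X$ and bounded continuous $\varphi$, the second bound in (8) gives
$$\mathbb E\big[\langle u,\zeta_{U+k+1}\rangle\,\varphi(\zeta_{U+1},\dots,\zeta_{U+k})\big]\to0\qquad(k\ge0).$$
The integrands are bounded in $L^2$, so the expectations pass to the limit. Thus the $\eta_k$ are martingale differences.

*Claim 2: no such sequence exists.*

Put $S_k=(\eta_1+\dots+\eta_k)/\sqrt k$. Orthogonality gives $\mathbb E\|S_k\|_*^2\le\Lambda$, so the laws of the $S_k$ are tight. Let $\Gamma$ be the conditional expectation of $\eta_1\otimes\eta_1$ given the shift-invariant $\sigma$-field. It is almost surely a positive trace-class operator. For $u\in X$, the ergodic theorem gives
$$\frac1k\sum_{i\le k}\langle u,\eta_i\rangle^2\to\langle\Gamma u,u\rangle\quad\text{almost surely}.$$

We use the following case of [5, Theorem 3.2]. Let $Y_i$ be identically distributed, square-integrable, real martingale differences, and suppose that $k^{-1}\sum_{i\le k}Y_i^2$ tends in probability to a finite random variable $W$. Then $k^{-1/2}\sum_{i\le k}Y_i$ converges in law, and the limit has characteristic function $\mathbb E\,e^{-t^2W/2}$.

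Together with tightness, this shows that $S_k$ converges in law to the mixture of the centered Gaussian measures with covariance $\Gamma$. Each of these gives positive mass to every open ball about $0$. Hence $\mathbb P(|S_k|^2<2/\kappa)>0$ for large $k$, contrary to (7). This proves (i).

[No smaller Hausdorff measure bound holds]. Choose integers $d_j\ge2$ with $2d_j$ dividing $d_{j+1}$, and put $c_j=2^{-j}/d_j$. Take $d_j$ so large that
$$h(\delta)\ge4^{j+1}\delta\qquad\text{for } 0<\delta\le c_j/4. \tag{10}$$
Let $X$ be the Hilbert space of sequences $x=(A_j)_{j\ge1}$ of real symmetric $d_j\times d_j$ matrices, with $|x|^2=\sum_jc_j\operatorname{tr}A_j^2<\infty$. Define
$$C=\{x:\ 0\preceq A_j\preceq I \text{ for all } j,\ \text{ and } t=\operatorname{tr}A_j/d_j \text{ is independent of } j\},$$
$$f(x)=\sum_jc_j\operatorname{tr}\big((A_j-\tfrac12I)_+^2\big).$$
The set $C$ is convex, and it is compact because $\sum_jc_jd_j<\infty$. The function $f$ is the squared distance to the closed convex set $\{x:A_j\preceq\frac12I \text{ for all } j\}$. So it is convex, with the Lipschitz gradient $\nabla f(x)=((2A_j-I)_+)_j$. We have $\inf_{\operatorname{ext}C}f=0$ and $\max_Cf=1/4$.

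Suppose that $x\in C$ and that some $A_j$ has two eigenvalues in $(0,1)$, counted with multiplicity. Small traceless symmetric perturbations on the plane of two corresponding eigenvectors give a disc in $C$ centered at $x$. Hence, on $\operatorname{skel}_1C$, the matrix $A_j$ has $\lfloor d_jt\rfloor$ eigenvalues equal to $1$. Its only other possible nonzero eigenvalue is the fractional part $\{d_jt\}$, which is then simple. On $\operatorname{skel}_1C$ we therefore have
$$f(x)=\Phi(t):=\sum_jc_j\Big(\tfrac14\lfloor d_jt\rfloor+\big(\{d_jt\}-\tfrac12\big)_+^2\Big).$$
Each term is continuous and nondecreasing, and the $j$-th rises by $c_j/4$ on each interval $[i/d_j,(i+1)/d_j]$. So $\Phi$ is continuous and strictly increasing.

Let $S$ be the compact set of those $t\in[0,1]$ with $\{d_jt\}\le1/2$ for all $j$. If $x\in\operatorname{skel}_1C$ has $t\in S$, the $j$-th component of $\nabla f(x)$ is the orthogonal projection $P_j$ onto $\ker(A_j-I)$. Since $\operatorname{tr}P_j(A'-A_j)\le0$ whenever $A'\preceq I$, the point $x$ is stationary. Thus $\Phi(S)\setminus\{0,\frac14\}\subset E_1$.

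The first $l$ conditions defining $S$ determine a closed set of measure $2^{-l}$. For $l\ge j$, normalized Lebesgue measure on this set gives mass at most $2^{j-1}/d_j$ to each interval $[i/d_j,(i+1)/d_j]$. Let $\mu$ be a weak limit of these measures; it is carried by $S$.

Let $J$ be an open interval of length $\delta$, with $c_j/4\le\delta<c_{j-1}/4$ and $j\ge2$. Then $\Phi^{-1}(J)$ meets at most $4\delta/c_j+2\le12\delta/c_j$ of the intervals above. By (10),
$$\mu(\Phi^{-1}(J))\le6\cdot4^j\delta\le6h(\delta).$$
The mass distribution principle (see [8]) gives $\mathcal H^h(\Phi(S))>0$, and so $\mathcal H^h(E_1)>0$. A gauge equal to $\delta\log(1/\delta)$ near $0$ yields dimension $1$. ∎

Norm compactness cannot be replaced by weak compactness.

**Example 3.2.** In $L^2(0,1)$, let $C=\{x:0\le x\le1\}$ and $f(x)=|x|^2$. A point of $C$ which is not an indicator function stays away from $0$ and $1$ on a set of positive measure. It is then the center of balls in $C$ of every finite dimension. So each $\operatorname{skel}_kC$ consists of the indicator functions, and all of these are stationary. Hence $E_k=(0,1)$ for every $k$.

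Two questions are not settled here. We do not know whether Theorem 3.1(i) holds for every continuous convex $f$. Nor have we proved that every compact null set consists of exceptional levels in the setting of that theorem, which would be the exact analogue of Theorem 2.1(ii).

## References

[1] E. Bach, S. Huiberts: Optimal smoothed analysis of the simplex method, arXiv:2504.04197 (2025).

[2] S. M. Bates, A. Norton: On sets of critical values in the real line, Duke Math. J. 83 (1996) 399–413.

[3] D. Dadush, N. Hähnle: On the shadow simplex method for curved polyhedra, Discrete Comput. Geom. 56 (2016) 882–909.

[4] M. Dür, R. Horst, M. Locatelli: Necessary and sufficient global optimality conditions for convex maximization revisited, J. Math. Anal. Appl. 217 (1998) 637–649.

[5] P. Hall, C. C. Heyde: Martingale Limit Theory and Its Application, Academic Press, New York 1980.

[6] R. J. Hillestad, S. E. Jacobsen: Linear programs with an additional reverse convex constraint, Appl. Math. Optim. 6 (1980) 257–269.

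[7] J.-B. Hiriart-Urruty, Yu. S. Ledyaev: A note on the characterization of the global maxima of a (tangentially) convex function over a convex set, J. Convex Anal. 3 (1996) 55–61.

[8] P. Mattila: Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, Cambridge 1995.

[9] D. Pavlica, L. Zajíček: Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$, Indiana Univ. Math. J. 55 (2006) 1195–1207.

[10] A. S. Strekalovski: On the problems of a global extremum in nonconvex extremal problems, Izv. Vyssh. Uchebn. Zaved. Mat. 8 (1990) 74–80 [in Russian].

[11] A. S. Strekalovski: Global optimality conditions for nonconvex optimization, J. Global Optim. 12 (1998) 415–434.

[12] L. Zajíček: On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29 (1979) 340–348.
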